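# Sharp stochastic growth rates for rare diapause and for rare migration among equally good sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population spread over $d$ sites in a fluctuating environment, with a small migration rate $\epsilon$, grows like a product of independent, nearly diagonal, nonnegative random matrices. Suppose that several sites share the best mean log growth rate and do not fluctuate in unison. Steinsaltz and Tuljapurkar showed, under sub-Gaussian hypotheses, that migration then raises the growth rate by an amount of order $1/L$, where $L=\log\epsilon^{-1}$. The same model describes a life cycle with rare diapause.

We study this gain on any strongly connected network, starting from finite means only. We give a necessary and sufficient condition for the order $1/L$. More generally, if $W$ is the range of the log growth rates over the best sites, the gain has exact order $\mathbb E\min(W,W^2/L)$, unless a tail term coming from the migration rates and the inferior sites is larger. With finite second moments, $L$ times the gain converges to a constant that we identify. There is a corresponding result in stable domains of attraction when the tail term is negligible. For diapause with $d$ stages whose log vital rates are uncorrelated, with variances $\sigma_j^2$ not all zero, the gain is $(d-1)d^{-2}\sum_j\sigma_j^2/L+O(L^{-2})$ under third moment assumptions.

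## 1. Introduction

### 1.1. Biological motivation

An organism with a rigid $d$-year life cycle forms $d$ cohorts that never mix. In a fluctuating environment they have the same long-run growth rate, but at any moment some are far ahead of others. If a small fraction $\epsilon$ of individuals is delayed by a year, a successful cohort reseeds the next one and the whole population grows faster. The idea that delay can pay in a random environment goes back to Cohen [Coh66]. Rare migration among equally good sites works in the same way. To weigh this benefit against a cost, one needs to know its size.

Steinsaltz and Tuljapurkar [ST15, Theorem 1 and Corollary 2] proved that the benefit lies between two multiples of $1/\log\epsilon^{-1}$. The current version of their sequel [ST18] gives an explicit lower constant, $\sigma_*^2/2\pi$. In both papers the upper bound needs sub-Gaussian tails, and the authors suggest that heavier tails could change the order. These are the sharpest results we know of for this model in general dimension.

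Much more is known for $2\times2$ matrices, which arise in the random field Ising chain [DH83]. Giacomin and Greenblatt [GG21] and Collin, Giacomin, Greenblatt and Hu [CGGH25] obtained expansions beyond the leading term under regularity and moment assumptions. The leading constant was also obtained in [Col24, DSS24], and by Collin [Col25] assuming only finite variance.

Here we find the leading asymptotics in every dimension, determine exactly when the $1/\log\epsilon^{-1}$ law holds, and describe what replaces it for heavy tails. For diapause we evaluate the constant when the stages are uncorrelated or at most three in number. We do not treat the case of a unique best site.

### 1.2. The mathematical problem: Migration

The sites are $0,\dots,d-1$, with $d\ge2$. Let $D_t$ be diagonal with entries $e^{X_t^{(i)}}$, and let $A_t$ be nonnegative with zero diagonal. The pairs $(D_t,A_t)$, $t\ge1$, are independent, and their law depends on $t$ only modulo a period $r$. The migration model of [ST15] has $r=1$, and we use $r=d$ for diapause. Entries at the same time may be dependent.

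The *migration graph* has an edge $i\to j$ if $\mathbb P\{A_t(j,i)>0\}>0$ for some $t$. Write $\rho(i,j)$ for the length of a shortest directed path from $i$ to $j$. Our standing assumptions are:

- The graph is strongly connected, and $\mathbb E\log_+A_t(j,i)<\infty$.
- The means $\mu_i=\mathbb EX_t^{(i)}$ are finite and do not depend on $t$. The largest is $\mu_0$, and $\mathcal B=\{i:\mu_i=\mu_0\}$ is the set of *best sites*.
- For some $t$, the range $W_t:=\max_{i\in\mathcal B}X_t^{(i)}-\min_{i\in\mathcal B}X_t^{(i)}$ is not almost surely zero.

For a fixed diagonal penalty matrix $\Delta$ put
$$D_t(\epsilon)=e^{\epsilon\Delta}D_t+\epsilon A_t,\qquad R_T=D_T(\epsilon)\cdots D_1(\epsilon),\qquad a(\epsilon)=\lim_{T\to\infty}T^{-1}\log\|R_T\|.$$
Here $\|\cdot\|$ is the sum of the entries. By the subadditive ergodic theorem the limit exists almost surely and in mean, and $a(0)=\mu_0$. Throughout, $L=\log\epsilon^{-1}$.

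### 1.3. Variation of the mathematical problem: Diapause

Index the life stages modulo $d$. Let $M_t$ have entries $M_t(j+1,j)=e^{Z_t^{(j)}}$ and zeros elsewhere. Thus $Z_t^{(d-1)}$ is the log fertility and the other $Z_t^{(j)}$ are log survival rates. Let $Q_t$ be diagonal with entries $Q_t^{(j)}\ge0$, not all almost surely zero. The pairs $(M_t,Q_t)$ are i.i.d., with $Z_t^{(j)}$ and $\log_+Q_t^{(j)}$ integrable. We assume that $M_t$ is not a random multiple of one fixed matrix. The yearly update is $e^{\epsilon\Delta}M_t+\epsilon Q_t$.

Conjugation by a fixed positive diagonal matrix leaves $Q_t$ alone and adds to the $Z_t^{(j)}$ any constants with sum zero. So we may suppose their means are equal. Say that an individual in stage $j$ at time $t$ belongs to *cohort* $t-j$. With cohorts as sites and $\Delta=0$, we obtain the model of Section 1.2 with $r=d$ and
$$X_t^{(i)}=Z_t^{(t-1-i)},\qquad A_t(i+1,i)=Q_t^{(t-1-i)}.\tag{1}$$
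Every site is best, and the graph is a directed cycle.

### 1.4. The effect of the penalty

In either model, the penalty changes each matrix entry by a factor between $e^{-\epsilon\max|\Delta_i|}$ and $e^{\epsilon\max|\Delta_i|}$. It therefore changes $a(\epsilon)$ by $O(\epsilon)$, which affects none of our statements. We take $\Delta=0$ in the proofs.

### 1.5. Tail functions and the limiting constant

Put $\bar X_t^{(i)}=X_t^{(i)}$ for $i\in\mathcal B$, and $\bar X_t^{(i)}=\min_{k\in\mathcal B}X_t^{(k)}$ otherwise. Let $H_t$ be the smallest nonnegative number such that
$$(D_t+A_t)(j,i)\le\exp\bigl\{\max(\bar X_t^{(i)},\bar X_t^{(j)})+H_t\bigr\}\quad\text{for all }i,j.\tag{2}$$
It measures the one-step advantage available from migrating or from occupying an inferior site, and it is integrable. Let $(W,H)$ be $(W_t,H_t)$ at an independent uniform time in $\{1,\dots,r\}$, and define
$$\psi(L)=\mathbb E\min(W,W^2/L),\qquad\chi(L)=\mathbb E\min(H,H^3/L^2).$$
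As $L\to\infty$, $\psi(L)$ decreases to $0$ and $L\psi(L)$ increases to $\mathbb EW^2\in(0,\infty]$. In particular, any $o(1/L)$ term is $o(\psi(L))$. Also
$$\chi(L)=\frac3{L^2}\int_0^Lx^2\,\mathbb P\{H>x\}\,dx+\int_L^\infty\mathbb P\{H>x\}\,dx.\tag{3}$$
So $\mathbb P\{H>x\}=O(x^{-2})$ implies $\chi(L)=O(1/L)$, and likewise with $o$ in place of $O$.

For a càdlàg path $x$ in $\mathbb R^{\mathcal B}$ let
$$\mathcal F_\tau(x)=\sup\Bigl\{\sum_{k=1}^m\bigl[x^{(i_k)}(s_k)-x^{(i_k)}(s_{k-1})\bigr]-\sum_{k=1}^{m-1}\rho(i_k,i_{k+1})\Bigr\}.$$
The supremum is over $m\ge1$, times $0=s_0\le\dots\le s_m=\tau$ and sites $i_k\in\mathcal B$. For a Lévy process $\zeta$ set
$$\Lambda(\zeta)=\lim_{\tau\to\infty,\ \tau\in\mathbb N}\tau^{-1}\mathbb E\mathcal F_\tau(\zeta).$$
The existence of this limit, in the cases we need, is part of Theorem 2. Finally, write $\tilde X_t=(X_t^{(i)}-X_t^{(0)})_{i\in\mathcal B}$.

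### 1.6. Main results

#### 1.6.1. The order of the gain

**Theorem 1.** *Under the standing assumptions there are constants $c_d,C_d>0$, depending only on $d$, such that for all sufficiently small $\epsilon$,*
$$c_d\,\psi(L)\le a(\epsilon)-a(0)\le C_d\bigl(\psi(L)+\chi(L)\bigr).$$
*Moreover, $a(\epsilon)-a(0)=O(1/L)$ if and only if $\mathbb EW^2<\infty$ and $\mathbb P\{H>x\}=O(x^{-2})$.*

In two natural settings $\chi=o(\psi)$ automatically, so the exact order is $\psi(L)$ for *every* integrable law.

- If all sites are best and $D_t^{-1}A_t$ is bounded, then $H$ is bounded.
- In the diapause model with independent $Z_t^{(j)}$ and bounded $Q_t$, we have $H_t\le C+\max_j\min(|Z_t^{(j)}|,|Z_t^{(j-1)}|)$. The minimum of two independent nonnegative integrable variables is square integrable, so $\mathbb EH^2<\infty$.

#### 1.6.2. The leading constant

**Theorem 2.** *Let the standing assumptions hold.*

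*(a) Suppose $\mathbb EW^2<\infty$ and $\mathbb P\{H>x\}=o(x^{-2})$. Let $\omega$ be centered Brownian motion with covariance $r^{-1}\sum_{t=1}^r\operatorname{Cov}(\tilde X_t)$. Then*
$$\lim_{\epsilon\downarrow0}\,(\log\epsilon^{-1})\bigl(a(\epsilon)-a(0)\bigr)=\Lambda(\omega)\in(0,\infty).$$
*For every nonconstant sequence $i_0,i_1,\dots,i_m=i_0$ of best sites,*
$$\Lambda(\omega)\ge\frac14\cdot\frac{\sum_k\operatorname{Var}\bigl(\omega^{(i_k)}(1)-\omega^{(i_{k-1})}(1)\bigr)}{\sum_k\rho(i_{k-1},i_k)}.\tag{4}$$

*(b) Suppose $\chi(L)=o(\psi(L))$. Let $n(L)\in r\mathbb N$ be regularly varying with index $\alpha\in(1,2]$, and suppose $L^{-1}\sum_{t\le n(L)}\tilde X_t$ converges in law to $\zeta(1)$, where $\zeta$ is a nonzero centered $\alpha$-stable process. Then $\Lambda(\zeta)\in(0,\infty)$ and*
$$a(\epsilon)-a(0)\sim\Lambda(\zeta)\,\frac{L}{n(L)}.$$

The limit in (a) depends only on the covariances of the best sites and the distances between them. The largest ratio in (4) is at least the quantity $\sigma_*^2$ of [ST18], so (4) improves the factor $1/2\pi$ there to $1/4$. This factor is optimal, by the case $d=2$ of Theorem 3.

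Part (b) confirms the suggestion about heavy tails. For example, take independent stages and bounded $Q_t$. Suppose that one log survival rate satisfies $\mathbb P\{Z<-x\}\sim x^{-\alpha}$ with $1<\alpha<2$, and that the other log rates have finite variance. Then the gain is asymptotic to a positive multiple of $(\log\epsilon^{-1})^{1-\alpha}$.

#### 1.6.3. Rare diapause

For $1\le k\le d-1$ put
$$\gamma_k=\frac1d\sum_{j=0}^{d-1}\operatorname{Var}\bigl(Z_t^{(j)}-Z_t^{(j+k)}\bigr).$$
Our assumption on $M_t$ says that $\gamma_1>0$.

**Theorem 3.** *In the model of Section 1.3, suppose all $Z_t^{(j)}$ and $\log_+Q_t^{(j)}$ have finite third absolute moments. Then*
$$\frac{d-1}{2d}\cdot\frac{\min_k\gamma_k}{L}-O(L^{-2})\le a(\epsilon)-a(0)\le\frac{d-1}{2d}\cdot\frac{\max_k\gamma_k}{L}+O(L^{-2}).$$
*If they have only finite second moments, the same holds with errors $o(1/L)$.*

**Corollary 4.** *Under the third moment assumptions of Theorem 3, if the $Z_t^{(j)}$ are uncorrelated then*
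$$a(\epsilon)-a(0)=\frac{d-1}{d^2}\cdot\frac{\sum_j\operatorname{Var}Z_t^{(j)}}{\log\epsilon^{-1}}+O(L^{-2}).$$
*If instead $d\le3$, with arbitrary correlations, then $a(\epsilon)-a(0)=(d-1)\gamma_1/(2dL)+O(L^{-2})$. With second moments only, both formulas hold with error $o(1/L)$.*

Indeed, in both cases all the $\gamma_k$ are equal. The leading term does not depend on which stages can be delayed. The error $O(L^{-2})$ cannot be improved in general, because multiplying $Q_t$ by $e$ replaces $L$ by $L-1$.

## 2. Itineraries

Dividing the matrix at time $t$ by $e^{X_t^{(0)}}$ changes none of $W_t$, $H_t$, the graph, or $a(\epsilon)-a(0)$. From now on we therefore assume
$$X_t^{(0)}=0,\qquad\text{so that}\qquad a(0)=0\quad\text{and}\quad|X_t^{(i)}|\le W_t\ \ (i\in\mathcal B).$$
Constants $c,C$ may depend on the model, but not on $\epsilon$ or $T$.

We compare the population with a single lineage that knows the environment in advance. For $d=2$ such a comparison is the starting point of [Col25]. An *itinerary* is a sequence $g\in\mathcal B^T$, and its length is $|g|=\sum_{t<T}\rho(g_t,g_{t+1})$. Define
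$$F_T(L)=\max_g\Bigl\{\sum_{t=1}^TX_t^{(g_t)}-L|g|\Bigr\}\ge0.$$
The maximum over two adjacent time intervals is at most the sum of the separate maxima, and at least that sum minus $dL$. Hence, along multiples of $r$, $F_T(L)/T$ converges almost surely and in mean to a constant $\lambda(L)$, and
$$\mathbb EF_T(L)-dL\le T\lambda(L)\le\mathbb EF_T(L)\qquad(T\in r\mathbb N).\tag{5}$$
The function $\lambda$ is convex and nonincreasing. For two sites it is the overflow rate of a finite dam, whose Brownian and stable asymptotics for Lévy input were studied by Andersen and Asmussen [AA11].

**Proposition 5.** *For every $L>0$, $\ \psi(L)/(32d^2)\le\lambda(L)\le d\,\psi(L)$.*

*Proof.* For $v\in\mathbb R^{\mathcal B}$ put $\hat v^{(j)}=\max_i\{v^{(i)}-L\rho(i,j)\}$. If $v_0=0$ and $v_t=\hat v_{t-1}+\tilde X_t$, then $F_T(L)=\max_jv_T^{(j)}$.

For the upper bound we use the standard quadratic smoothing of a maximum [Nes05],
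$$\Phi(v)=\max_p\bigl\{p\cdot v-\tfrac L2|p|^2\bigr\},$$
where $p$ ranges over probability vectors. The maximizer $p(v)=\nabla\Phi(v)$ is the Euclidean projection of $v/L$ onto the simplex. It is therefore $1/L$-Lipschitz, and it has the form $p_i=(v^{(i)}-\vartheta)_+/L$. Since $p_i\le1$, we have $\vartheta\ge\max v-L$. Passing from $v$ to $\hat v$ raises coordinates only to levels at most $\max v-L$. Thus $\Phi(\hat v)=\Phi(v)$.

The remainder $\Phi(v+x)-\Phi(v)-p(v)\cdot x$ is at most $\max x-\min x$, and at most $|x|^2/2L$. Also $\Phi(0)\le0$ and $\max v\le\Phi(v)+L/2$. Summing over time gives
$$F_T(L)\le\frac L2+\sum_{t=1}^Tp(\hat v_{t-1})\cdot\tilde X_t+d\sum_{t=1}^T\min(W_t,W_t^2/L).\tag{6}$$
The first sum has mean zero, which proves the upper bound.

For the lower bound, allow only the sites $0$ and $j\in\mathcal B\setminus\{0\}$, and raise the price of each switch to $b=dL$. In the resulting recursion let $y_t=v_t^{(j)}-v_t^{(0)}$. Then $y_t=\hat y_{t-1}+X_t^{(j)}$, where $\hat y$ is the point of $[-b,b]$ nearest to $y$. Passing from $v_t$ to $\hat v_t$ adds $(|y_t|-b)_+$ to the sum of the two coordinates and leaves their maximum unchanged. Hence
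$$2\,\mathbb EF_T(L)\ge\sum_{t\le T}\mathbb E(|y_t|-b)_+.$$

Let $\theta$ be the even convex function with $\theta(0)=0$ and $\theta''=\mathbf 1_{[-2b,2b]}$. Then $\theta(y_t)-\theta(\hat y_t)\le2b(|y_t|-b)_+$. For $|y|\le b$ we also have
$$\theta(y+x)-\theta(y)-\theta'(y)x\ge\tfrac b2\min(|x|,x^2/b).$$
Take expectations and sum over $t$. Since $\theta(\hat y_T)$ is bounded, we obtain
$$8\lambda(L)\ge\frac1r\sum_{t=1}^r\mathbb E\min\bigl(|X_t^{(j)}|,|X_t^{(j)}|^2/b\bigr).$$
Because $W_t\le2\max_{j\in\mathcal B}|X_t^{(j)}|$, the sum over $j$ of the right side is at least $\psi(L)/4d$. ∎

By convexity and the bound $\lambda(L/2)\le2d\,\psi(L)$,
$$|\lambda((1+\delta)L)-\lambda(L)|\le4d\,|\delta|\,\psi(L)\qquad(|\delta|\le\tfrac12).\tag{7}$$

We also need to restrict the times at which switches occur. Partition $\{1,\dots,T\}$ into intervals $I$, possibly random. Let $\tilde F_T(L)$ be the maximum over itineraries that are constant on each interval. Let $U_I$ be the sum of the $W_t$, $t\in I$, *with one largest term omitted*.

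**Lemma 6.** *For every $b\ge0$,*
$$\tilde F_T(L)\ge F_T(L+b)-\sum_I(U_I-b)_+,\qquad\text{and}\qquad U_I^2\le\sum_{s,t\in I,\ s\ne t}W_sW_t.$$

*Proof.* Let $t_I$ be the omitted time. Given $g$, set $\tilde g=g_{t_I}$ on $I$. The triangle inequality gives $|\tilde g|\le|g|$. The reward lost on $I$ is at most $U_I\le b+(U_I-b)_+$. Nothing is lost unless $g$ switches within $I$, which happens for at most $|g|$ intervals. This proves the first inequality. For the second, expand the square and use $W_t^2\le W_tW_{t_I}$. ∎

The second inequality gives $U_I$ a finite second moment even when $W$ has only a first.

## 3. From itineraries to growth rates

**Proposition 7.** *Fix $0<\delta<1/6$. As $\epsilon\downarrow0$,*
$$\lambda((1+2\delta)L)-o(1/L)\le a(\epsilon)\le\lambda((1-3\delta)L)+3d^2\delta^{-2}\chi(L)+o(1/L).$$

### 3.1. Derivation of the upper bound

For a sequence $f=(f_0,\dots,f_T)$ of arbitrary sites, let $k(f)$ be its number of moves and $w(f)=\sum_t\log(D_t+A_t)(f_t,f_{t-1})$. Then $\|R_T\|=\sum_f\epsilon^{k(f)}e^{w(f)}$, and almost surely only sequences that move along edges contribute. Since $\sum_f\epsilon^{\delta k(f)}\le d(1+d\epsilon^\delta)^T$,
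$$\log\|R_T\|\le\log d+Td\epsilon^\delta+\max_f\{w(f)-(1-\delta)Lk(f)\}.\tag{8}$$

We attach an itinerary $g$ to each contributing $f$. If $\{f_{t-1},f_t\}$ meets $\mathcal B$, let $g_t$ be a site of the intersection with the largest value of $X_t$. Otherwise let $g_t=g_{t-1}$. Before the first step that meets $\mathcal B$, use the value of $g$ at that step, or $0$ if there is no such step. The best sites used by $g$ are visited in the same order by $f$, if $f$ visits any, so $|g|\le k(f)$.

Consider the excess of the $t$-th term of $w(f)$ over $X_t^{(g_t)}$. There are three cases.

- If $f$ stays at a best site, the excess is zero.
- If $f$ moves, the excess is at most $H_t$, by (2).
- The remaining steps form at most $k(f)+1$ intervals. On each, $f$ stays at some $j\notin\mathcal B$ and $g$ stays at some $i\in\mathcal B$.

Set $b=\delta L$. For $i\in\mathcal B$ and $j\notin\mathcal B$ define
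$$\Gamma_T^{ij}=\max\sum_I\Bigl(\sum_{t\in I}(X_t^{(j)}-X_t^{(i)})-b\Bigr),$$
where the maximum is over families, possibly empty, of disjoint intervals in $\{1,\dots,T\}$. Charging $b$ to each move and to each interval gives
$$w(f)-(1-\delta)Lk(f)\le F_T((1-3\delta)L)+b+\sum_{t\le T}(H_t-b)_++\sum_{i,j}\Gamma_T^{ij}.\tag{9}$$

**Claim 8.** *$\limsup_TT^{-1}\mathbb E\Gamma_T^{ij}\le2\chi(b)+Cb^{-2}$, with $C$ independent of $b$.*

The proof is in Section 3.3. Since $\mathbb E(H-b)_+\le\chi(b)\le\delta^{-2}\chi(L)$, the upper bound follows from (8), (9) and the claim.

### 3.2. Derivation of the lower bound

Divide time into blocks of length $rd^3$. Call a block *open* if $|X_t^{(i)}|\le K$ for all sites and all times in the block, and the matrix product $P$ over the block satisfies
$$P(j,i)\ge e^{-K}\epsilon^{\rho(i,j)}\qquad\text{for all }i,j\text{ and all }0<\epsilon\le1.$$
For large $K$ this has positive probability. To see this, choose a shortest path for each ordered pair of sites. Assign distinct times in the block to all their edges, in order along each path, so that each assigned entry of $A_t$ is positive with positive probability. One period per edge suffices. By independence these entries are all positive with positive probability, and then the block is open for some finite $K$. Fix a suitable $K$.

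Cut time after each open block. This produces i.i.d. *epochs*, which do not depend on $\epsilon$. An itinerary that is constant on epochs can be followed in the matrix product, by making each switch during the open block just before it. A switch from $i$ to $j$ then costs at most $L\rho(i,j)+K'$, where $K'=(rd^3+1)K$. So if $T$ ends an epoch and $\delta L\ge K'$, Lemma 6 gives
$$\log\|R_T\|\ge\tilde F_T(L+K')\ge F_T((1+2\delta)L)-\sum_I(U_I-\delta L)_+.$$
By the law of large numbers,
$$a(\epsilon)\ge\lambda((1+2\delta)L)-\mathbb E(U-\delta L)_+,$$
where $U$ belongs to the first epoch.

The number $N$ of blocks in that epoch is geometric. Given $N$, the blocks are independent, and each has its original law conditioned on being open or on not being open. Hence $\mathbb E[W_sW_t\mid N]\le C$ for distinct $s,t$ in the epoch. Lemma 6 yields $\mathbb EU^2\le C\,\mathbb EN^2<\infty$. Thus $\mathbb E(U-\delta L)_+=o(1/L)$, which proves the lower bound.

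### 3.3. Proof of Claim 8

Let $\xi_t=\max(X_t^{(j)}-X_t^{(i)},-K_0)$, with $K_0$ so large that $\mathbb E\xi_t\le-m$ for some $m>0$ and all $t$. By (2), $|\xi_t|\le\max(H_t,K_0)$. Define $u_0=0$ and
$$u_t=\min\{(u_{t-1}+\xi_t)_+,\,b\},\qquad e_t=(u_{t-1}+\xi_t-b)_+.$$
Then $\xi_t\le u_t-u_{t-1}+e_t$. So $\sum_I\xi_t-b\le\sum_Ie_t$ for every interval $I$, and $\Gamma_T^{ij}\le\sum_{t\le T}e_t$.

Let $\theta(0)=0$ and $\theta'(u)=\min(u_+^2/b^2,1)$. Since $\theta(u_{t-1}+\xi_t)=\theta(u_t)+e_t$ and $\theta\ge0$,
$$\sum_{t\le T}e_t\le\sum_{t\le T}\bigl[\theta(u_{t-1}+\xi_t)-\theta(u_{t-1})\bigr].$$
For $0\le u\le b$, the remainder $\theta(u+x)-\theta(u)-\theta'(u)x$ is at most $\min\{|x|,\,x^2(u+|x|)/b^2\}$. Separating the cases $|\xi_t|>u$ and $|\xi_t|\le u$, we find
$$\mathbb E\theta(u+\xi_t)-\theta(u)\le2\,\mathbb E\min\Bigl(|\xi_t|,\frac{|\xi_t|^3}{b^2}\Bigr)+\frac{2u\,\mathbb E[\xi_t^2;|\xi_t|\le u]-mu^2}{b^2}.$$
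Integrability of $\xi_t$ gives $\mathbb E[\xi_t^2;|\xi_t|\le u]=o(u)$ as $u\to\infty$. The last numerator is therefore bounded above on $[0,\infty)$. The first term, averaged over a period, is at most $2\chi(b)+2K_0^3/b^2$. This proves the claim, and with it Proposition 7. ∎

### 3.4. Proof of Theorem 1

The two-sided bound follows from Propositions 5 and 7 with $\delta=1/8$. Together with (3), it shows that the stated tail conditions imply $a(\epsilon)=O(1/L)$.

Conversely, suppose $a(\epsilon)=O(1/L)$. The lower bound gives $\mathbb EW^2=\lim L\psi(L)<\infty$. Let $H_t'\ge0$ be the logarithm of the largest entry of $D_t+A_t$, so that $H_t\le H_t'+W_t$.

Take three consecutive blocks and a fixed time $t$ in the middle one. Let $E$ be the event that the outer blocks are open, and that $|X_s^{(i)}|\le K$ for all sites and all $s\ne t$ in the middle block. This event has positive probability and is independent of $H_t'$.

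The $(0,0)$ entry of the product over the three blocks is always at least $1$. On $E$ it is also at least $c\,\epsilon^{2d-1}e^{H_t'}$: travel from $0$ to the appropriate site, use the largest entry at time $t$, and return. Multiplying over successive triples of blocks gives, for large $L$,
$$a(\epsilon)\ge c\,\mathbb E(H_t'-2dL)_+\ge cL\,\mathbb P\{H_t'>3dL\}.$$
Thus $\mathbb P\{H_t'>x\}=O(x^{-2})$ for each $t$. The same follows for $H$. ∎

## 4. The leading constant

### 4.1. Existence of the limit

Apart from (4), part (a) of Theorem 2 is a case of part (b). This follows from (3) and the central limit theorem, with $n(L)=r\lceil L^2/r\rceil$. So assume the hypotheses of (b).

Propositions 5 and 7 and inequality (7) give $a(\epsilon)\sim\lambda(L)$, on letting first $L\to\infty$ and then $\delta\to0$. Next apply Lemma 6 to intervals of length $r$, with $b=\delta L$. Again $\mathbb EU_I^2<\infty$, so allowing switches only at multiples of $r$ changes $\lambda(L)$ by a factor $1+o(1)$. We may therefore treat a period as one step, and prove $\lambda(L)\sim\Lambda(\zeta)L/n(L)$ for $r=1$.

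We use two classical facts about i.i.d. triangular arrays [Kal02, Chapters 15 and 16]. First, convergence of the row sums to $\zeta(1)$ implies that
$$\zeta_L(s)=L^{-1}\sum_{t\le sn(L)}\tilde X_t$$
converges in law to $\zeta$ in the Skorokhod $J_1$ topology. Second, it implies that for large $L$,
$$n(L)\,\mathbb E\min(1,W^2/L^2)\le C.\tag{10}$$
Fix an integer $\tau$ and put $T=\tau n(L)$. By the triangle inequality for $\rho$, $F_T(L)/L=\mathcal F_\tau(\zeta_L)$.

*Continuity.* Let $\mathcal F_\tau(x;c)$ be the same functional with $\rho$ replaced by $c\rho$. In its definition we may take consecutive sites distinct, so that $m\le1+\sum_k\rho(i_k,i_{k+1})$. Hence, if all coordinates of $x$ and $y$ are uniformly within $\eta<c/2$,
$$\mathcal F_\tau(x;c+2\eta)-2\eta\le\mathcal F_\tau(y;c)\le\mathcal F_\tau(x;c-2\eta)+2\eta.$$
Every càdlàg path is a uniform limit of step functions, so $\mathcal F_\tau(x;c)$ is finite for all $c>0$. It is convex in $c$, and therefore continuous in $c$. The display now shows that $\mathcal F_\tau$ is continuous in the uniform norm. It is invariant under increasing homeomorphisms of $[0,\tau]$, so it is $J_1$-continuous. Thus $F_T(L)/L$ converges in law to $\mathcal F_\tau(\zeta)$.

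*Convergence of means.* By (10), $\mathbb P\{W>x\}\le C/n(x)$ for large $x$. Since $\alpha>1$, Karamata's theorem gives $\mathbb E[W;W>x]\le Cx/n(x)$.

Fix $K\ge1$. Split each summand in (6) according to whether $W_t\le KL$, recentering the two parts of $\tilde X_t$. By (10), $T\,\mathbb E[W^2;W\le KL]\le C\tau K^2L^2$. The total of the parts with $W_t\le KL$, divided by $L$, therefore has bounded second moment. The total of the other parts, divided by $L$, has mean absolute value at most
$$\frac{CT}L\,\mathbb E[W;W>KL]\le C\tau K\frac{n(L)}{n(KL)}\longrightarrow C\tau K^{1-\alpha}.$$
As $K$ is arbitrary, the nonnegative variables $F_T(L)/L$ are uniformly integrable along any sequence $L\to\infty$. So their means converge to $\mathbb E\mathcal F_\tau(\zeta)<\infty$.

It now follows from (5) that
$$\limsup_{L\to\infty}\Bigl|\frac{n(L)\lambda(L)}L-\frac{\mathbb E\mathcal F_\tau(\zeta)}\tau\Bigr|\le\frac d\tau.$$
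Letting $\tau\to\infty$ shows that both quotients converge to the same finite limit $\Lambda(\zeta)$. To see that it is positive, allow switches only at integer times and apply Proposition 5 to the unit increments of $\zeta$. ∎

### 4.2. Proof of the lower bound (4)

We use a cyclic version of the stopping rule that defines the $h$-extrema of Neveu and Pitman [NP89]. Let $s_k$ be the variances in (4), let $s=\sum_ks_k$, and let $\kappa=\sum_k\rho(i_{k-1},i_k)$. We may assume $s>0$. Put $b_k=2\kappa s_k/s$, and extend these sequences periodically.

Start with $\tau_0=0$. Let $\tau_k$ be the first time from $\tau_{k-1}$ onward at which $\omega^{(i_k)}-\omega^{(i_{k-1})}$ is $b_k$ above its minimum since $\tau_{k-1}$. Brownian motion minus its running minimum is reflected Brownian motion, so
$$\mathbb E(\tau_k-\tau_{k-1})=4\kappa^2s_k/s^2.$$
Switch from $i_{k-1}$ to $i_k$ at the time of that minimum. The reward on $[\tau_{k-1},\tau_k]$ is then $b_k$ plus the increment of $\omega^{(i_{k-1})}$, which has mean zero by optional stopping.

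Successive circuits are i.i.d., with mean net reward $2\kappa-\kappa=\kappa$ and mean duration $4\kappa^2/s$. Any number of circuits can be extended to the next integer time by moving to site $0$, at cost at most $d$. By the subadditive ergodic theorem, $\mathcal F_\tau(\omega)/\tau\to\Lambda(\omega)$ almost surely along the integers. Hence $\Lambda(\omega)\ge s/4\kappa$. This completes the proof of Theorem 2. ∎

## 5. Rare diapause

It suffices to prove Theorem 3 with third moments. Indeed, with second moments Theorem 2(a) shows that $La(\epsilon)$ has a limit depending only on $d$ and $\operatorname{Cov}(Z_t)$. That limit can then be bounded using Gaussian $Z_t$ and $Q_t=I$.

We work with the cohorts (1), normalized as in Section 2. The law of $(W_t,H_t)$ does not depend on $t$, and both variables have third moments. For $v\in\mathbb R^d$, with indices modulo $d$, define the *gaps*
$$y_i(v)=v^{(i)}-v^{(i-1)}+L,\qquad\text{so that}\qquad\sum_iy_i(v)=dL.$$
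Let $\Omega$ be the convex set on which all gaps are positive.

Let $V_t$ be the vector of log cohort sizes, starting from $V_0=0$, and put $Y_t^{(i)}=y_i(V_t)$. With $h(y)=\log(1+e^{-y})$, the dynamics are
$$V_t=V_{t-1}+X_t+\ell_t,\qquad\ell_t^{(i)}=h\bigl(Y_{t-1}^{(i)}-\beta_t^{(i)}\bigr)\ge0.\tag{11}$$
Here $\beta_t^{(i)}=\log A_t(i,i-1)-X_t^{(i)}$, which may be $-\infty$ and is at most $H_t+W_t$. For a nonnegative sequence $G_t$ write
$$\langle G\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t\le T}\mathbb EG_t.$$

### 5.1. Derivation of the bounds

We need a potential function and an estimate of the time spent near the boundary of $\Omega$. They are proved in Sections 5.2 and 5.3.

**Lemma 9.** *There is a $C^1$ function $\phi$ on $\mathbb R^d$ with the following properties.*

1. *$|\phi(v)-\max v|\le dL$, and $\nabla\phi$ is $C/L$-Lipschitz.*
2. *$\sum_i\partial_i\phi=1$ and $0\le\partial_i\phi(v)\le y_i(v)_+/L$.*
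3. *On $\Omega$, $\phi$ is a polynomial whose third derivatives are bounded by $C/L^2$. There $\partial_i\partial_j\phi\le0$ for $i\ne j$, and*
$$\sum_i\partial_i^2\phi=\frac{2(d-1)}{dL}.$$

**Lemma 10.** *For small $\epsilon$, every $i$, and every nonincreasing $q:[0,\infty)\to[0,\infty)$,*
$$\langle\ell^{(i)}\rangle\le\frac CL,\qquad\langle h(Y^{(i)})\rangle\le\frac CL,\qquad\langle q(Y^{(i)}_+)\rangle\le\frac CL\sum_{k=0}^\infty q(k).$$
*In particular $\langle\mathbf 1\{V\notin\Omega\}\rangle\le C/L$.*

By property 1, $a(\epsilon)=\lim T^{-1}\mathbb E\phi(V_T)$. We split each increment of $\phi(V_t)$ into a delay part and an environmental part.

*The delay part* is $\phi(V_t)-\phi(V_{t-1}+X_t)$. By property 2 it is nonnegative and at most
$$\frac1L\sum_i\ell_t^{(i)}\bigl(Y_{t-1}^{(i)}+W_t+\ell_t^{(i)}\bigr)_+.$$
Write $Y=Y_{t-1}^{(i)}$ and $J=H_t+W_t+1$. These are independent. From (11), $\ell_t^{(i)}\le h(Y-J)$ and $Y+\ell_t^{(i)}\le Y_++J$. Considering the ranges $Y<0$, $0\le Y\le J$ and $Y>J$ separately, the $i$-th summand is at most
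$$h(Y-J)(Y_++2J)\le CJ\,h(Y)+CJ^2e^{-(Y_+-J)_+/2}.$$
The function $q(y)=\mathbb E[J^2e^{-(y-J)_+/2}]$ is nonincreasing, and $\sum_kq(k)\le C\,\mathbb EJ^3$. By Lemma 10, the delay part contributes $O(L^{-2})$ to $a(\epsilon)$.

*The environmental part* is $\phi(V_{t-1}+X_t)-\phi(V_{t-1})$. Let $\mathcal H(v)$ be the Hessian of $\phi$ for $v\in\Omega$, and zero otherwise. This part equals
$$\nabla\phi(V_{t-1})\cdot X_t+\tfrac12X_t^{\top}\mathcal H(V_{t-1})X_t+\mathcal R_t,$$
where
$$|\mathcal R_t|\le\frac{CW_t^3}{L^2}+\frac{CW_t^2}L\sum_i\mathbf 1\{Y_{t-1}^{(i)}\le W_t\}.$$
Indeed, if all gaps exceed $W_t$, the whole step stays in $\Omega$ and Taylor's theorem applies. Otherwise we use the Lipschitz bound on $\nabla\phi$. Lemma 10 with $q(y)=\mathbb E[W^2;W\ge y]$ gives $\langle|\mathcal R|\rangle=O(L^{-2})$.

The linear term has mean zero. With $\Sigma_t=\operatorname{Cov}(X_t)$, we have shown that
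$$\limsup_{T\to\infty}\Bigl|a(\epsilon)-\frac1{2T}\sum_{t\le T}\mathbb E\operatorname{tr}\bigl(\Sigma_t\mathcal H(V_{t-1})\bigr)\Bigr|\le\frac C{L^2}.\tag{12}$$

We next replace $\Sigma_t$ by its average $\Sigma$ over a period. Since $\Omega$ is convex,
$$|\mathcal H(V_t)-\mathcal H(V_{t-1})|\le\frac{C(W_t+|\ell_t|)}{L^2}+\frac CL\bigl(\mathbf 1\{V_t\notin\Omega\}+\mathbf 1\{V_{t-1}\notin\Omega\}\bigr).$$
By Lemma 10 the right side has average $O(L^{-2})$. The partial sums of $\Sigma_t-\Sigma$ are bounded. Summation by parts therefore shows that (12) holds with $\Sigma$ in place of $\Sigma_t$.

By (1), $\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}=\gamma_{|i-j|}$ for $i\ne j$. The rows of $\mathcal H$ sum to zero, by property 2. Hence on $\Omega$,
$$\tfrac12\operatorname{tr}(\Sigma\mathcal H)=\tfrac14\sum_{i\ne j}\gamma_{|i-j|}\,(-\partial_i\partial_j\phi).$$
By property 3, the weights $-\partial_i\partial_j\phi$ are nonnegative and sum to $2(d-1)/dL$. So this expression lies between $\frac{d-1}{2dL}\min\gamma_k$ and $\frac{d-1}{2dL}\max\gamma_k$. Outside $\Omega$ it is zero, and those times have frequency $O(1/L)$. Substitution in (12) proves Theorem 3. ∎

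### 5.2. Proof of Lemma 9

Two known ideas motivate the construction, although the proof uses no results about them. The first is that reflected Brownian gaps on a ring have a uniform stationary law. This is an instance of skew symmetry [Wil87]; see [CGS24] for the related periodic polymer. The second is to build a potential by averaging against a stationary profile, as in work on the periodic KPZ equation [GK21].

Let $(\eta_1,\dots,\eta_d)$ be uniform on $\{\eta\ge0:\sum\eta_i=dL\}$, with indices read modulo $d$. Set $w_k=kL-(\eta_1+\dots+\eta_k)$, so that $w_0=w_d=0$, and define
$$\phi(v)=\mathbb E\max_i\,(v^{(i)}+w_i).$$
Clearly $|\phi(v)-\max v|\le dL$. For $i\ne j$, the difference $w_i-w_j$ has a rescaled beta density bounded by $C/L$. So the maximizer is almost surely unique, and $p_i=\partial_i\phi$ is the probability that it equals $i$. A displacement $x$ of $v$ changes the maximizer with probability at most $C|x|/L$. This proves property 1.

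The increment of $v+w$ from $i-1$ to $i$ is $y_i(v)-\eta_i$. Hence
$$p_i\le\mathbb P\{\eta_i\le y_i(v)\}\le y_i(v)_+/L,$$
which proves property 2. These increments also show that the $p_i$ are cyclic shifts of one another. Moreover $p_i$ is nonincreasing in $v^{(j)}$ for $j\ne i$.

Put $z_k=v^{(k)}+kL$ for all integers $k$. On $\Omega$ this sequence is increasing, with $z_{k+d}=z_k+dL$. The points $z_0+\eta_1+\dots+\eta_k$, $1\le k<d$, are the order statistics of $d-1$ uniform points in $[z_0,z_d]$. The maximizer is $0$ exactly when the $k$-th of these points is at least $z_k$ for every $k$. Therefore, on $\Omega$,
$$p_0=\frac{(d-1)!}{(dL)^{d-1}}\,P_d(z_1,\dots,z_d),$$
where $P_1=1$ and
$$P_{k+1}(z_1,\dots,z_{k+1})=\int_{z_k}^{z_{k+1}}P_k(z_1,\dots,z_{k-1},u)\,du.$$
These are the volume polynomials of Pitman and Stanley [PS02], in different coordinates. In particular each $p_i$ is a fixed polynomial in the bounded variables $y_j/L$, which gives the bound on third derivatives.

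Every $P_k$ is harmonic. Indeed, the second derivatives of $P_{k+1}$ in $z_k$ and $z_{k+1}$ add up to $\int_{z_k}^{z_{k+1}}\partial_u^2P_k\,du$. So the Laplacian of $P_{k+1}$ is the integral of the Laplacian of $P_k$, and induction applies. Thus all the $\partial_i\phi$ are harmonic on $\Omega$, and $\sum_i\partial_i^2\phi$ is constant there.

To find the constant, note that $v^{(0)}$ enters $P_d(z_1,\dots,z_d)$ only through $z_d$. By cyclic symmetry,
$$\partial_i^2\phi=\frac{(d-1)!}{(dL)^{d-1}}\,P_{d-1}(z_{i+1},\dots,z_{i+d-2},z_{i+d}).$$
Evaluate these polynomials at the boundary point where $z_0=\dots=z_{d-1}=0$ and $z_d=\dots=z_{2d-1}=dL$. For $i=0$ and $i=1$ the last factor is
$$P_{d-1}(0,\dots,0,dL)=\frac{(dL)^{d-2}}{(d-2)!}.$$
For $2\le i\le d-1$ it vanishes, because its last two arguments coincide. The sum is therefore $2(d-1)/dL$. ∎

### 5.3. Proof of Lemma 10

Fix $i$, and omit it from $Y$ and $\ell$. By (11),
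$$\sum_{t\le T}\mathbb E\ell_t=\mathbb EV_T^{(i)}\le\mathbb E\log\|R_T\|.$$
So $\langle\ell\rangle\le a(\epsilon)\le C/L$, by Theorem 1.

For each $t$ there is $s\in\{1,\dots,d\}$ such that $A_{t+s}(i,i-1)$ is positive with positive probability. For a large fixed $K$, consider the event that $\beta_{t+s}^{(i)}\ge-K$ and $W_{t+1},\dots,W_{t+d}\le K$. It is independent of $Y_t$ and has probability at least $c>0$. On this event,
$$Y_{t+s-1}\le Y_t+dK+\sum_{u=1}^{s-1}\ell_{t+u}.$$
The function $h$ is decreasing and $1$-Lipschitz, and $h(y+x)\ge e^{-x}h(y)$ for $x\ge0$. So on the same event,
$$\sum_{u=1}^s\ell_{t+u}\ge h\bigl(Y_t+(d+1)K\bigr)\ge e^{-(d+1)K}h(Y_t).$$
Taking expectations and averaging gives $\langle h(Y)\rangle\le C/L$.

The last bound is a discrete form of Tanaka's formula. Let
$$\Xi_t=\sum_{u=1}^d\bigl(X_{t+u}^{(i)}-X_{t+u}^{(i-1)}\bigr).$$
This variable is independent of $Y_t$, its law does not depend on $t$, and it has mean zero and variance $d\gamma_1>0$. Hence $\nu(x)=\mathbb E(x-\Xi_t)_+-x_+$ is continuous and nonnegative, with $\nu(0)>0$. Since $Y_{t+d}\le Y_t+\Xi_t+\sum_{u=1}^d\ell_{t+u}$, for every real $y$ we have
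$$\mathbb E\nu(y-Y_t)\le\mathbb E(y-Y_{t+d})_+-\mathbb E(y-Y_t)_++\sum_{u=1}^d\mathbb E\ell_{t+u}.$$
Sum over $t\le T$. Because $(y-Y)_+\le|y|+h(Y)$, the telescoping terms total at most $d|y|+\sum_{t\le T+d}\mathbb Eh(Y_t)$. Consequently
$$\langle\nu(y-Y)\rangle\le\langle h(Y)\rangle+d\langle\ell\rangle\le C/L,$$
with $C$ independent of $y$.

Since $\nu$ is bounded below near $0$, every unit interval is visited by $Y$ with frequency at most $C/L$. The half-line $(-\infty,0]$ obeys the same bound, because $h\ge\log2$ there. So does $(dL,\infty)$, because a gap larger than $dL$ forces another gap to be negative. Bound $q(Y_+)$ by $q(0)$ on these two half-lines, and by $q(k)$ on each of the finitely many intervals $[k,k+1]$ covering $[0,dL]$. This completes the proof. ∎

## 6. Comparison with simulations

The diapause example simulated in [ST15, Section 5.1] has two stages. Survival is uniform on $(0.05,0.99)$, and fertility is an independent gamma variable of shape $5$. The variances of their logarithms are approximately $0.501$ and $0.221$. Corollary 4 therefore gives the constant $0.180$, where the slope estimated in that paper is about $0.2$. The table compares the leading term with the values reported there.

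| $\epsilon$ | simulated $a(\epsilon)-a(0)$ | $0.180/L$ |
|---|---|---|
| $10^{-3}$ | 0.031 | 0.026 |
| $10^{-4}$ | 0.022 | 0.020 |
| $10^{-5}$ | 0.018 | 0.016 |
| $10^{-6}$ | 0.014 | 0.013 |

## References

[AA11] L. N. Andersen and S. Asmussen. Local time asymptotics for centered Lévy processes with two-sided reflection. *Stochastic Models* 27, 2011.

[CGGH25] O. Collin, G. Giacomin, R. L. Greenblatt and Y. Hu. On the Lyapunov exponent for the random field Ising transfer matrix, in the critical case. arXiv:2501.08797.

[CGS24] I. Corwin, Y. Gu and E. Sorensen. Periodic Pitman transforms and jointly invariant measures. arXiv:2409.03613.

[Coh66] D. Cohen. Optimizing reproduction in a randomly varying environment. *J. Theoret. Biol.* 12, 1966.

[Col24] O. Collin. On the large interaction asymptotics of the free energy density of the Ising chain with disordered centered external field. arXiv:2403.19626.

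[Col25] O. Collin. Further results on the free energy of the random field Ising chain in the case of centered disorder. arXiv:2511.18912.

[DH83] B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. *J. Phys. A* 16, 1983.

[DSS24] J. De Moor, C. Sadel and H. Schulz-Baldes. Scaling of the Lyapunov exponent at a balanced hyperbolic critical point. arXiv:2411.11063.

[GG21] G. Giacomin and R. L. Greenblatt. Lyapunov exponent for products of random Ising transfer matrices: the balanced disorder case. arXiv:2105.00018.

[GK21] Y. Gu and T. Komorowski. KPZ on torus: Gaussian fluctuations. arXiv preprint, 2021.

[Kal02] O. Kallenberg. *Foundations of Modern Probability*, second edition. Springer, 2002.

[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[NP89] J. Neveu and J. Pitman. Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités XXIII*, 1989.

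[PS02] J. Pitman and R. P. Stanley. A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. *Discrete Comput. Geom.* 27, 2002.

[ST15] D. Steinsaltz and S. Tuljapurkar. Stochastic growth rates for life histories with rare migration or diapause. arXiv:1505.00116.

[ST18] D. Steinsaltz and S. Tuljapurkar. Stability of fixed life histories to perturbation by rare diapause. arXiv:1809.04027, revised version.

[Wil87] R. J. Williams. Reflected Brownian motion with skew symmetric data in a polyhedral domain. *Probab. Theory Related Fields* 75, 1987.
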